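# Near-Optimal Regret for Linear Robust Bandits in Polynomial Time, Without Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust bandits model unrealizable learning by letting each hypothesis constrain the environment without determining it. Kosoy and Pathak recently gave a polynomial-time learner with $\tilde O(\sqrt T)$ regret when arms and outcomes lie in Euclidean balls and the constraints are affine. Their bound requires a transversality assumption, and it grows polynomially with the inverse transversality constant and with the dimension of the outcomes. We remove the assumption and both dependences. A deterministic polynomial-time learner achieves regret $\tilde O(d_X\sqrt T)$, where $d_X$ is the dimension of the arms. Up to logarithms, this matches the lower bound for ordinary stochastic linear bandits. The learner also handles rewards containing products of arm and outcome coordinates, and the regret bound extends to every compact arm set.

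## 1 Introduction

A learner can rarely describe its environment completely, especially when the environment contains other agents. Guarantees that survive this limitation have been proposed as an ingredient of a theory of AI alignment [10]. Robust bandits [11, 2] provide such guarantees in a simple decision problem. A hypothesis assigns a set of outcome distributions to each arm, an adversary chooses among them, and the learner competes with the reward it could secure if it knew the hypothesis.

Kosoy and Pathak [12] identified a tractable case. Arms and outcomes lie in Euclidean balls of dimensions $d_X$ and $d_D$, rewards are linear, and the mean outcome obeys unknown affine equations. They assume that the solution spaces of these equations stay away from tangency with the outcome ball, as measured by a constant $S>0$. Let $\beta$ be half the range of the reward at a fixed arm. The leading term of their regret bound is
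$$\tilde O\Big((d_X+d_D)\big(1+\beta^2S^{-2}d_D\big)\sqrt T\Big).$$
Retuning the penalty parameter in their proof gives $\tilde O\big(\beta S^{-1}(d_X+d_D)\sqrt{d_DT}\big)$.

Stochastic linear bandits have regret of order $\beta d_X\sqrt T$, so robustness appears to have two costs. First, richer observations make the guarantee worse, even when the true hypothesis says nothing about the extra coordinates. Second, some very simple hypotheses are excluded. If the arms form $[-1,1]$ and the outcomes form the unit disc, the constraint $y_1=x$ is not transversal for any $S>0$.

**Our results.** We show that neither cost is necessary. We give a polynomial-time learner with regret $\tilde O(\beta d_X\sqrt T)$ for every affine hypothesis, including tangent ones. The bound does not depend on $S$, on $d_D$, or on the number of constraints, even inside the logarithms. It is minimax optimal up to logarithmic factors. We also allow rewards that are quadratic in the arm and contain bilinear terms.

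## 2 Setting

A robust bandits instance consists of arms $X$, outcomes $D$, a known reward $r:X\times D\to\mathbb R$, and a known class $H$. Each $h\in H$ assigns to each arm a nonempty closed convex set of distributions on $D$. One hypothesis $h^\star$ is fixed and hidden.

In round $t=1,\dots,T$, the learner chooses $x_t$. The adversary, knowing $x_t$ and the past, chooses a distribution in $h^\star(x_t)$. The learner observes a sample $y_t$ from it and earns $r(x_t,y_t)$. Write
$$v^\star(x)=\min_{P\in h^\star(x)}\mathbb E_{y\sim P}\,r(x,y),\qquad V^\star=\max_{x\in X}v^\star(x),\qquad R_T=TV^\star-\mathbb E\sum_{t=1}^T r(x_t,y_t).$$

### 2.1 Linear Robust Bandits

Let $X\subset\mathbb R^{d_X}$ and $D\subset\mathbb R^{d_D}$ be Euclidean balls. A hypothesis is given by matrices $B,C$ and a vector $d$, each with $d_C\ge1$ rows. At arm $x$ it permits every distribution on $D$ whose mean lies in
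$$K_h(x)=\{y\in D: Cy+Bx+d=0\}.$$
The class $H$ contains all such hypotheses for which every $K_h(x)$ is nonempty. There is no further assumption. We write $K^\star=K_{h^\star}$.

The reward has the form
$$r(x,y)=a(x)+b(x)^Ty,$$
where $a$ is a polynomial of degree at most two and $b$ is affine. In [12], $a$ is linear and $b$ is constant. Put $\beta=R_D\max_X\|b(x)\|$, where $R_D$ is the radius of $D$. We assume $\beta>0$, since otherwise there is nothing to learn. Let $C_r\ge2\beta$ be the range of $r$. All vector norms are Euclidean.

The centres, radii and reward coefficients are rational, with total encoding length $|\phi|$. As in [12], time counts bit operations, and for running-time claims the observations are rational with bit length polynomial in $|\phi|$ and $T$.

**Theorem 1 (efficient $d_X\sqrt T$ learning).** *There is a deterministic policy that, for every $T\ge2$, runs in time polynomial in $|\phi|$ and $T$ and satisfies*
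$$R_T\le O\Big(\beta\, d_X\sqrt{T\log T}\,\log^2(d_XT)\Big)+\frac{C_r}{T}$$
*for every $h^\star\in H$ and every adversary. The implied constant is absolute.*

Theorem 7 gives a high-probability version. The matching lower bound is the usual one for linear bandits [14, 13]. Its standard statement on the ball uses Gaussian noise, so Appendix B includes a proof with bounded outcomes.

**Theorem 2 (lower bound).** *Let $X$ and $D$ be unit balls, and let $r(x,y)=b^Ty$ with $\|b\|=\beta$. For all $d_X,d_D,d_C,T\ge1$ and every learner, some hypothesis and adversary force*
$$R_T\ge\frac{\beta}{32}\min\{T,\;d_X\sqrt T\}.$$

## 3 Related work

**Robust bandits.** Kosoy [11] introduced the model and proved a $\tilde O(\sqrt T)$ bound for a general class of linear constraints. Appel and Kosoy [2] reduced the dependence on the dimension of the hypothesis space from quadratic to linear. Both bounds grow with $S^{-1}$, and neither comes with an efficient algorithm. In our setting, the dimension of the hypothesis space also grows with $d_D$.

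The closest work is [12]. From it we take the use of single-arm blocks with a data-dependent stopping rule, and the idea of optimizing jointly over an arm and a dual vector with Bienstock's algorithm [6]. That paper measures progress by an ellipsoid in $1+d_X+d_D$ dimensions and uses transversality to turn constraint error into reward error. We replace both steps.

**Linear bandits.** Counting updates by determinants is standard [8, 1]. Working through a hierarchy of scales goes back to Auer's SupLinRel [3]. For stochastic linear bandits on ellipsoids, Zhang, Hadiji and Combes [15] attain the minimax rate efficiently. There the mean reward is a fixed linear function, whereas our adversary can vary it nonlinearly across arms and over time.

**Variance and curvature.** Our weighting of observations is in the spirit of variance-weighted regression [18] and of methods for unknown variances [16, 17]. Curved feasible sets are known to give faster rates in online linear optimization [9]. Here we use the curvature of the adversary's outcome set.

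## 4 Warmup: Rewards as Distances

Change coordinates so that $X$ and $D$ are unit balls, and divide the reward by a number in $[\beta,3\beta]$. This preserves the form of the problem and gives $\|b(x)\|\le1$ on $X$. We use this normalization throughout the upper bound.

Let $B,C,d$ represent $h^\star$, and let $\Pi$ be the orthogonal projector onto $(\ker C)^\perp$. Put $f(x)=-C^+(Bx+d)$, where $C^+$ is the pseudoinverse. Since $K^\star(x)$ is nonempty,
$$K^\star(x)=\{y\in D:\Pi y=f(x)\},\qquad \|f(x)\|\le1.$$

Suppose for now that we only want to earn a given *level* $\lambda$ per round. Fix a *resolution* $\Delta\in\{1/2,1/4,\dots\}$. A *probe* is a pair $p=(x,\alpha)$ with $x\in X$ and $\alpha\in\{\Delta,2\Delta,\dots,1-\Delta\}$. Every probe satisfies $2\alpha(1-\alpha)\ge\Delta$. Define
$$\begin{aligned}
w(p,y)&=(1-\alpha)y+\alpha b(x),\\
F(p)&=(1-\alpha)f(x)+\alpha\Pi b(x),\\
c(p)&=(1-\alpha)^2+\alpha^2\|b(x)\|^2+2\alpha(1-\alpha)(\lambda-a(x)).
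\end{aligned}$$
The learner can compute $w$ and $c$, but not $F$. The next lemma turns comparisons with $\lambda$ into comparisons of squared lengths with $c$.

**Lemma 3.**

*(a) For every probe $p=(x,\alpha)$ and every $y\in D$,*
$$c(p)-\|w(p,y)\|^2=(1-\alpha)^2(1-\|y\|^2)+2\alpha(1-\alpha)(\lambda-r(x,y)).$$

*(b) There is a probe $p^\star$, depending on $h^\star$ and $\Delta$ but not on $\lambda$, such that $\|F(p^\star)\|^2-c(p^\star)\ge2\Delta^2$ whenever $\lambda\le V^\star-6\Delta$.*

*Proof.* Part (a) follows by expanding the square.

For (b), let $\rho=\sqrt{1-\|f(x)\|^2}$ and $\kappa=\|(I-\Pi)b(x)\|$. The set $K^\star(x)$ is the ball of radius $\rho$ about $f(x)$ within $f(x)+\ker C$. Hence $v^\star(x)=a(x)+b(x)^Tf(x)-\kappa\rho$, and
$$\begin{aligned}
\|F(p)\|^2-c(p)&=-(1-\alpha)^2\rho^2-\alpha^2\kappa^2+2\alpha(1-\alpha)\big(a(x)+b(x)^Tf(x)-\lambda\big)\\
&=2\alpha(1-\alpha)(v^\star(x)-\lambda)-\big((1-\alpha)\rho-\alpha\kappa\big)^2.
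\end{aligned}$$
Take $x$ optimal. The function $\alpha\mapsto(1-\alpha)\rho-\alpha\kappa$ is 2-Lipschitz and has a zero in $[0,1]$. Its absolute value is therefore at most $2\Delta$ at some grid point. At that point the last expression is at least $6\Delta^2-4\Delta^2$. ∎

Let $\chi(x)=(1,x)$. We will use the following property.

> **(P)** On $X$ we have $\|\chi(x)\|\le d_X+1$, and every affine function from $X$ to $[-1,1]$ equals $\vartheta^T\chi(x)$ for some $\|\vartheta\|\le1$.

It holds because the maximum of $|\vartheta_0+\vartheta_X^Tx|$ on the unit ball is $|\vartheta_0|+\|\vartheta_X\|$. Set
$$q=2d_X+2,\qquad \psi(p)=\big((1-\alpha)\chi(x),\ \alpha\chi(x)\big)\in\mathbb R^q.$$
Then $\|\psi(p)\|\le q$, and $F(p)$ is a linear function of $\psi(p)$.

To see why $d_D$ need not matter, imagine that there is no noise, so that each outcome lies in $K^\star(x)$. After trying probes $p_i$ and seeing $w_i=w(p_i,y_i)$, we have $F(p_i)=\Pi w_i$. Since $\Pi$ is a contraction,
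$$\|F(p)\|^2\le\min\Big\{\Big\|\sum_i\omega_iw_i\Big\|^2:\ \sum_i\omega_i\psi(p_i)=\psi(p)\Big\}.$$
Where it is finite, the right side is a quadratic form in only $q$ variables, and it decreases as data arrive. By part (a), a probe that earns less than $\lambda$ pushes this form below $c$ at that probe. By part (b), the form stays above $c$ at $p^\star$ if $\lambda\le V^\star-6\Delta$. This suggests measuring progress with a $q\times q$ matrix.

Part (a) also indicates how to handle noise. Points in the unit ball with average $\bar y$ have sample variance at most $1-\|\bar y\|^2$. Noisy outcomes therefore enlarge the gap $c(p)-\|w(p,\bar y)\|^2$. This will let us make the estimation error small relative to the gap, which is what replaces transversality.

## 5 A $d_X\sqrt T$ learner

We first build a test for a fixed level. It earns nearly $\lambda$ per round for as long as it runs, and with high probability it stops only if $V^\star<\lambda+6\Delta$.

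Fix $\delta\in(0,1)$. Let $s_0$ be the power of two in $[12q,24q)$, and set
$$m=1+\lceil\log_2(s_0T^2)\rceil,\qquad J=129qm^2,\qquad L=\lceil\log_2(2T/\delta)\rceil,\qquad W=512LJ^2.$$
A test of resolution $\Delta\ge1/T$ also uses
$$\tau=\frac{256LJ}{\Delta},\qquad \varepsilon=\frac{\Delta^2}{8J}.$$
We have not optimized the constants.

A *witness* is a vector $z=(\theta,u)\in\mathbb R^q\times\mathbb R^{d_D}$. It represents the guess that $u^TF(p)=\theta^T\psi(p)$ for all $p$. Define
$$\ell(z,p)=2\theta^T\psi(p)-\|u\|^2-c(p).$$
If the guess is correct, $\ell(z,p)$ is a lower bound on $\|F(p)\|^2-c(p)$.

Only one correct witness matters. Let $u^\star=F(p^\star)$, which has norm at most one and lies in the range of $\Pi$. Applying (P) to $u^{\star T}f(x)$ and to $u^{\star T}b(x)$ gives a witness $z^\star=(\theta^\star,u^\star)$ with
$$\|\theta^\star\|^2\le2,\qquad \theta^{\star T}\psi(p)=u^{\star T}F(p)\ \text{ for all }p,\qquad \ell(z^\star,p^\star)=\|F(p^\star)\|^2-c(p^\star).\tag{1}$$

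The test stores its data as a quadratic form $\Phi(z)$ that penalizes witnesses which fit poorly. For $\mu\ge0$, call a probe *$\mu$-plausible* if some $z$ satisfies
$$\ell(z,p)\ge\mu,\qquad \Phi(z)\le\tfrac1{16}-\mu.$$
The *score* of a probe at scale $s>0$ is
$$Q_s(p)=\max_z\,[\ell(z,p)-s\Phi(z)].$$

In step $k$, with current penalty $\Phi$ and scale $s$, a routine SEARCH does one of the following.

- **(S1)** It returns a $(k-1)\varepsilon$-plausible probe with $Q_s(p)\ge s/2$.
- **(S2)** It returns "none". This is allowed only if every $k\varepsilon$-plausible probe has $Q_s(p)<s$.

At least one answer is always valid. The slack between the two absorbs numerical error, and the analysis holds for any valid answers.

**Algorithm 1: TEST$(\lambda,\Delta)$.** Start with $s=s_0$ and $\Phi(z)=\|\theta\|^2/128$. In steps $k=1,2,\dots$, call SEARCH and proceed as follows.

1. If the answer is "none" and $s>\Delta^2$, halve $s$.
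2. If the answer is "none" and $s=\Delta^2$, *reject* and stop.
3. If the answer is $p=(x,\alpha)$, play a *block*. Repeat $x$ until the outcomes $y_1,\dots,y_n$ of this block first satisfy $\sum_{i=1}^n(\lambda-r(x,y_i))\ge\tau$. With $\bar y$ their average, set
$$\bar w=w(p,\bar y),\qquad g=c(p)-\|\bar w\|^2,\qquad \Phi(z)\leftarrow\Phi(z)+\frac{(\theta^T\psi(p)-u^T\bar w)^2}{g^2}.$$

Exactly one case is executed per step. The update is well defined, because Lemma 3(a) and the stopping rule give
$$g\ge(1-\alpha)^2(1-\|\bar y\|^2)+\frac{\Delta\tau}{n}>0.\tag{2}$$

The full learner keeps an upper bound $U$ on $V^\star$ and tests levels just below it.

**Algorithm 2.** Find $x_0\in X$ with $a(x_0)\ge\max_Xa-1$. If $T<W$, play $x_0$ throughout. Otherwise start with $U=a(x_0)+2$ and $\Delta=1/2$, and repeat the following until $T$ rounds have been played.

1. Run a fresh copy of TEST$(U-7\Delta,\Delta)$. Interrupt it as soon as it has played $4W/\Delta^2$ rounds.
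2. If it rejected, decrease $U$ by $\Delta$. If it was interrupted, halve $\Delta$.

A resolution $\Delta<1/2$ is reached only after a run of $W/\Delta^2$ rounds. Thus every resolution used satisfies
$$1/\Delta\le\min\{T,\ 2\sqrt{T/W}\}.\tag{3}$$

Call a completed block *accurate* if $|\theta^{\star T}\psi(p)-u^{\star T}\bar w|\le g/(8\sqrt J)$, where $z^\star$ is the witness for that block's resolution. The analysis rests on three lemmas.

**Lemma 4.** *On every sequence of outcomes in $D$, TEST begins at most $J$ steps. At every moment of the run, its cumulative shortfall $\sum_t(\lambda-r(x_t,y_t))$ is at most $W/\Delta$.*

**Lemma 5.** *With probability at least $1-\delta$, every block completed by Algorithm 2 is accurate.*

**Lemma 6.** *If TEST rejects and all its completed blocks are accurate, then $V^\star<\lambda+6\Delta$.*

**Theorem 7.** *With probability at least $1-\delta$, Algorithm 2 satisfies*
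$$TV^\star-\sum_{t=1}^Tr(x_t,y_t)\le600\sqrt{WT}=O\Big(d_X\sqrt{T\log(T/\delta)}\,\log^2(d_XT)\Big).$$

*Proof sketch.* Once the test reaches scale $s$, all remaining plausible probes have scores $Q_s$ in an interval of length $O(s)$. Each block lowers its probe's score by $\Omega(s)$ at one such scale. The cumulative decrease is a positive semidefinite form in $\psi(p)$, so a determinant argument allows only $O(qm)$ blocks for each of the $m$ scales.

Accuracy concerns one scalar martingale per block, whose variance is controlled by (2). It keeps $p^\star$ plausible and so prevents a false rejection.

Finally, if $U$ is far above $V^\star$, many rejections may follow. In that case the preceding interrupted run earned well above $V^\star$, and its surplus pays for them. Each resolution then costs $O(W/\Delta)$, and (3) finishes the argument. Appendix A gives the full proofs.

### 5.1 Computational tractability

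There are fewer than $T$ values of $\alpha$. For each of them, $\ell(z,p)$ is jointly quadratic in $x$ and $z$. SEARCH therefore reduces to systems with a constant number of quadratic inequalities, using one witness for plausibility and another for the score. We apply the following result, which builds on Barvinok [5].

**Theorem 8 (Bienstock [6, Theorem 1.3]).** *Fix an integer $\nu$. Let $g_0,\dots,g_\nu$ be rational polynomials of degree at most two, with at least one of $g_1,\dots,g_\nu$ strictly convex, and let $\eta\in(0,1)$. In time polynomial in the input size and $\log(1/\eta)$, one can either certify that the system $g_1,\dots,g_\nu\le0$ is infeasible, or compute a rational point $\hat v$ with $g_i(\hat v)\le\eta$ for $i\ge1$ and $g_0(\hat v)\le g_0(v)+\eta$ for every feasible $v$.*

Appendix A.1 handles boundedness, rounding and bit lengths, and completes the proof of Theorem 1.

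## 6 Other arm sets

The regret analysis uses the shape of $X$ only through (P).

**Corollary 9.** *Apart from the running time, Theorems 1 and 7 hold for every nonempty compact $X\subset\mathbb R^{d_X}$ and every continuous $a$.*

*Proof.* We use a barycentric spanner [4]. Among simplices with vertices in $X$ that span its affine hull, choose one of maximum volume. The barycentric coordinates of every $x\in X$ lie in $[-1,1]$, since otherwise replacing a vertex by $x$ would increase the volume.

Let $\chi(x)$ be $\sqrt{d_X+1}$ times this coordinate vector, padded with zeros. The coefficients of an affine function are then its values at the vertices divided by $\sqrt{d_X+1}$. So (P) holds.

For a measurable SEARCH, enumerate the probes whose arms lie in a fixed countable dense subset of $X$. Return the first that satisfies (S1), and return "none" if there is no such probe. By continuity, "none" is valid in that case. ∎

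The running time cannot extend to this generality unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because [12] proves hardness when $X$ is a cube.

## 7 Discussion and open problems

For Euclidean outcome balls and affine constraints, robustness costs at most logarithmic factors in minimax regret. Those factors remain open. With $d_X$, $d_D$ and $S$ held fixed, our power of $\log T$ is larger than the one in [12], and we do not know whether any logarithm is necessary.

Lemma 3 relies on Euclidean geometry. It would be interesting to learn which other outcome sets allow bounds independent of $S$ or of $d_D$. A more practical question is whether eigenvalue computations can replace Theorem 8.

## AI Disclosure

This paper, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
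2. A. Appel and V. Kosoy. Regret bounds for robust online decision making. *COLT*, 2025.
3. P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3, 2002.
4. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS* 74(1), 2008.
5. A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry* 10, 1993.
6. D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization* 26(1), 2016.
7. N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
8. V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
9. R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *JMLR* 18, 2017.
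10. V. Kosoy. The learning-theoretic AI alignment research agenda. AI Alignment Forum, 2018.
11. V. Kosoy. Imprecise multi-armed bandits: Representing irreducible uncertainty as a zero-sum game. *JMLR* 26(184), 2025.
12. V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
13. T. Lattimore and C. Szepesvári. *Bandit Algorithms*, Chapter 24. Cambridge University Press, 2020.
14. P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research* 35(2), 2010.
15. R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: Minimax optimal algorithms. arXiv:2502.17175, 2025.
16. Z. Zhang, J. Yang, X. Ji and S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*, 2021.
17. H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.
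18. D. Zhou, Q. Gu and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

## A Regret analysis of the $d_X\sqrt T$ learner

Fix one run of TEST. Let $\Phi_k$ be the penalty at the start of step $k$, and let $Q_{k,s}$ be the corresponding score. The penalties increase with $k$. Hence a probe that is $\mu$-plausible for $\Phi_k$ is also $\mu'$-plausible for $\Phi_j$ whenever $j\le k$ and $0\le\mu'\le\mu$.

**Lemma 10.** *The following hold for every $s>0$.*

*(a) $Q_{k,s}(p)=\psi(p)^TG_{k,s}\psi(p)-c(p)$ for symmetric matrices satisfying $0\preceq G_{k+1,s}\preceq G_{k,s}\preceq(128/s)I_q$.*

*(b) $Q_{k,s}(p)\le3Q_{k,2s}(p)-2Q_{k,4s}(p)$.*

*(c) If $p$ is $0$-plausible for $\Phi_k$, then $Q_{k,s}(p)\ge-s/16$ and $c(p)\le6q$.*

*(d) If step $k$ completes a block with probe $p$ and gap $g$, then $Q_{k+1,s}(p)\le g^2/s-g$.*

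*Proof.* The forms $\|u\|^2$ and $\Phi_k(z)$ are positive semidefinite and have a positive definite sum. So in suitable linear coordinates $\zeta$ they equal $\sum_i\eta_i\zeta_i^2$ and $\sum_i\nu_i\zeta_i^2$, where $\eta_i,\nu_i\ge0$ and $\eta_i+\nu_i>0$. For any $\psi\in\mathbb R^q$, write $\theta^T\psi=\sum_i\pi_i\zeta_i$, with each $\pi_i$ linear in $\psi$. Then
$$\max_z\big[2\theta^T\psi-\|u\|^2-s\Phi_k(z)\big]=\sum_i\frac{\pi_i^2}{\eta_i+s\nu_i}.$$
This is a positive semidefinite form in $\psi$. The left side shows that it is nonincreasing in $k$, and that it is at most $128\|\psi\|^2/s$ because $\Phi_k(z)\ge\|\theta\|^2/128$. This proves (a).

For (b), apply to each term the inequality
$$\frac1{\eta+t}+\frac2{\eta+4t}\le\frac3{\eta+2t},$$
which is equivalent to $(\eta+2t)^2\le(\eta+t)(\eta+4t)$. The terms $c(p)$ on the two sides of (b) agree.

For (c), take $z$ with $\ell(z,p)\ge0$ and $\Phi_k(z)\le1/16$. It gives $Q_{k,s}(p)\ge-s/16$. It also has $\|\theta\|^2\le8$, so $c(p)\le2\theta^T\psi(p)\le6q$.

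For (d), keep only the newest term of $\Phi_{k+1}$. With $t=\theta^T\psi(p)-u^T\bar w$,
$$\ell(z,p)-s\Phi_{k+1}(z)\le\Big(2t-\frac{st^2}{g^2}\Big)+\big(2u^T\bar w-\|u\|^2\big)-c(p)\le\frac{g^2}{s}+\|\bar w\|^2-c(p).$$
The last expression is $g^2/s-g$. ∎

**Proof of Lemma 4.** The possible scales are the powers of two from $s_0$ down to $\Delta^2$. There are at most $m$ of them. We charge each completed block to one scale, and then bound the number of charges per scale.

*Charging a block.* Suppose step $k$ completes a block with probe $p$ and gap $g$, at current scale $s_k$. By (2) and Lemma 10(c),
$$0<g\le c(p)\le6q.$$
Let $s'$ be the power of two in $[2g,4g)$. Then $s'\le s_0$. Charge the block to $s=\max\{s_k,s'\}$, which is a scale that the run has already reached. We claim that
$$Q_{k,s}(p)-Q_{k+1,s}(p)\ge s/8.\tag{4}$$

If $s=s_k$, then $Q_{k,s}(p)\ge s/2$ by (S1), while $Q_{k+1,s}(p)\le0$ by Lemma 10(d) and $s\ge g$. Otherwise $g/s\in(1/4,1/2]$, and parts (c) and (d) give
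$$Q_{k,s}(p)\ge-\frac s{16},\qquad Q_{k+1,s}(p)\le-s\cdot\frac gs\Big(1-\frac gs\Big)\le-\frac{3s}{16}.$$
So (4) holds in both cases.

*A reference step for each scale.* Fix a scale $s$ that the run reaches. Put $j=1$ if $s=s_0$. Otherwise let $j$ be the step that lowered the scale from $2s$ to $s$. We claim that the probe $p$ of every block charged to $s$ satisfies
$$Q_{j,s}(p)\le13s/2.\tag{5}$$

For $s=s_0$, Lemma 10(a) and $c(p)>0$ give $Q_{1,s_0}(p)\le128q^2/s_0\le s_0$.

For $s<s_0$, the block occurs in some step $k\ge j+1$. Its probe is $(k-1)\varepsilon$-plausible for $\Phi_k$, and hence $j\varepsilon$-plausible for $\Phi_j$. Step $j$ answered "none" at scale $2s$, so $Q_{j,2s}(p)<2s$. Lemma 10(c) gives $Q_{j,4s}(p)\ge-s/4$. Now (5) follows from Lemma 10(b).

*Counting charges.* With $s$ and $j$ as above, define for $k\ge j$
$$M_k=\frac{s}{q^2}I_q+G_{j,s}-G_{k,s}.$$
These matrices are nondecreasing in the semidefinite order. Since $1+128q^2/s^2\le2(s_0/s)^2\le2^{2m}$, Lemma 10(a) gives
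$$\frac{s}{q^2}I_q\preceq M_k\preceq2^{2m}\frac{s}{q^2}I_q.\tag{6}$$

Suppose the block of step $k$ is charged to $s$, and write $\psi=\psi(p)$. By $\|\psi\|\le q$, (5) and Lemma 10(c),
$$\psi^TM_k\psi\le s+Q_{j,s}(p)-Q_{k,s}(p)\le s+\frac{13s}2+\frac s{16}\le8s.$$
By (4), $\psi^TM_{k+1}\psi\ge\psi^TM_k\psi+s/8$. Thus $M_k^{-1/2}M_{k+1}M_k^{-1/2}$ has all eigenvalues at least $1$, and one of them is at least $65/64$.

Each charge therefore multiplies $\det M_k$ by at least $65/64\ge2^{1/64}$. By (6), the determinant grows in total by a factor of at most $2^{2mq}$. So at most $128mq$ blocks are charged to $s$.

Altogether there are at most $128qm^2$ completed blocks, at most $m$ answers "none", and at most one unfinished block. The number of steps is therefore at most $J$.

*The shortfall.* For a probe that is played and any $y\in D$, Lemmas 3(a) and 10(c) give
$$2\alpha(1-\alpha)(\lambda-r(x,y))\le c(p)\le6q.$$
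Hence one round adds at most $6q/\Delta\le\tau$ to the shortfall. By the stopping rule, the shortfall within a block never exceeds $2\tau$. The total is at most $2J\tau=W/\Delta$. ∎

**Proof of Lemma 5.** Number the blocks across all runs. There are at most $T$ of them. Fix a block number and condition on the history at the start of that block. This fixes $p=(x,\alpha)$, $\Delta$ and $z^\star$. For the outcomes of the block, put
$$\xi_i=u^{\star T}w(p,y_i)-\theta^{\star T}\psi(p)=(1-\alpha)\,u^{\star T}(y_i-f(x)).$$
The equality uses (1) and $\Pi u^\star=u^\star$. Every permitted mean outcome projects to $f(x)$ under $\Pi$. So the $\xi_i$ are martingale differences, and $|\xi_i|\le2$.

Let $\gamma=1/(16\sqrt J)\le1/4$. We use the inequality $e^{t-t^2}\le1+t$ for $|t|\le1/2$ (see [7]). It shows that, for either sign,
$$\exp\Big(\pm\gamma\sum_i\xi_i-\gamma^2\sum_i\xi_i^2\Big),$$
stopped when the block ends, is a nonnegative supermartingale starting at one. By Ville's maximal inequality, with probability at least $1-2e^{-L}$ neither process ever exceeds $e^L$.

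On that event, if the block completes after $n$ rounds, the average $\bar\xi$ satisfies
$$|\bar\xi|\le\frac\gamma n\sum_{i=1}^n\xi_i^2+\frac{L}{\gamma n}.$$
Since $\|u^\star\|\le1$ and $\|y_i\|\le1$, we also have
$$\frac1n\sum_i\xi_i^2\le\bar\xi^2+\frac{(1-\alpha)^2}{n}\sum_i\|y_i-\bar y\|^2\le2|\bar\xi|+(1-\alpha)^2(1-\|\bar y\|^2).$$
Substitute this, and use $1-2\gamma\ge1/2$, $L/\gamma^2=\Delta\tau$ and (2). We obtain
$$|\bar\xi|\le2\gamma\Big[(1-\alpha)^2(1-\|\bar y\|^2)+\frac{\Delta\tau}{n}\Big]\le\frac{g}{8\sqrt J}.$$
Since $\bar\xi=u^{\star T}\bar w-\theta^{\star T}\psi(p)$, the block is accurate. A union bound gives total failure probability at most $2Te^{-L}\le\delta$. ∎

**Proof of Lemma 6.** Suppose $V^\star\ge\lambda+6\Delta$. By Lemma 4, every step has $k\le J$. Accuracy and (1) give
$$\Phi_k(z^\star)\le\frac2{128}+\frac J{64J}=\frac1{32}.$$
Lemma 3(b) and (1) give $\ell(z^\star,p^\star)\ge2\Delta^2$. Since $k\varepsilon\le\Delta^2/8\le1/32$, the probe $p^\star$ is $k\varepsilon$-plausible in step $k$. Moreover,
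$$Q_{k,\Delta^2}(p^\star)\ge2\Delta^2-\Delta^2/32\ge\Delta^2.$$
So "none" is never a valid answer at scale $\Delta^2$, and the test cannot reject. ∎

**Proof of Theorem 7.** We have $a(x_0)-1\le V^\star\le a(x_0)+2$, and $r(x_0,y)\ge a(x_0)-1$ on $D$. If $T<W$, the regret is therefore at most $3T\le3\sqrt{WT}$.

Assume $T\ge W$, and work on the event of Lemma 5. By Lemma 6, a rejection implies $V^\star<U-\Delta$. Thus $U\ge V^\star$ at all times.

Let phase $i$ consist of the runs with resolution $\Delta_i=2^{-i}$, and let $I$ be the last phase. Put $N_i=4W/\Delta_i^2$. Let $E_i$ be the value of $U-V^\star$ at the start of phase $i$, so that $E_1\le3$.

Consider a run in phase $i$ that starts with $U-V^\star=E$ and lasts $n\le N_i$ rounds. By Lemma 4, its regret is at most
$$\frac W{\Delta_i}+n(7\Delta_i-E).\tag{7}$$

Every run of the phase except the last rejects and lowers $E$ by $\Delta_i$. Since $E$ stays nonnegative, the phase has at most $E_i/\Delta_i+1$ runs. For the same reason, the second terms of (7) over all runs but the last sum to at most
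$$(7+6+\dots+1)\Delta_iN_i=28\Delta_iN_i.$$

If $i<I$, the last run has $n=N_i$ and $E=E_{i+1}$. Its second term equals $7\Delta_iN_i-N_iE_{i+1}$. If $i=I$, this expression is an upper bound when we define $E_{I+1}=0$.

Now use $\Delta_iN_i=4W/\Delta_i$ and $N_i=W/\Delta_{i+1}^2$. The regret of phase $i$ is at most
$$\frac{141W}{\Delta_i}+\frac{WE_i}{\Delta_i^2}-\frac{WE_{i+1}}{\Delta_{i+1}^2}.$$
The last two terms telescope. By (3) and $W\le T$, the total regret is at most
$$\frac{282W}{\Delta_I}+12W\le564\sqrt{WT}+12\sqrt{WT}\le600\sqrt{WT}.$$
Finally, $\sqrt W=O(qm^2\sqrt L)$ and $m=O(\log(d_XT))$. ∎

### A.1 Computational tractability and finite-precision implementation

Here $X$ is the unit ball and $\chi(x)=(1,x)$.

**Lemma 11.** *SEARCH can be implemented in time polynomial in $|\phi|$, $T$, and the bit lengths of $\lambda$ and $\Phi$. Any arm it returns has bit length polynomial in $|\phi|$, $\log T$, and the bit length of $\lambda$, independently of $\Phi$.*

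*Proof.* Let $A\ge1$ be an integer bounding $|c(p)|$ and $\|\nabla_xc(p)\|$ for $\|x\|\le2$ and $\alpha\in[0,1]$. One of polynomial bit length can be computed from the coefficients of $c$.

For each grid value of $\alpha$, consider the following system in $(x,z,z')$, where $p=(x,\alpha)$:
$$\|x\|^2\le1,\qquad \ell(z',p)\ge k\varepsilon,\qquad \Phi(z')\le\tfrac1{16}-k\varepsilon,\qquad \ell(z,p)-s\Phi(z)\ge s.\tag{8}$$
It is feasible exactly when some $k\varepsilon$-plausible probe with this $\alpha$ has $Q_s(p)\ge s$. All four constraints are quadratic, because $\psi$ is affine in $x$ and $c$ is quadratic in $x$.

Every solution has $\|\theta'\|^2\le8$ and $\|u'\|^2\le6q+A$. The last constraint also gives
$$\|u\|^2+\frac{s\|\theta\|^2}{128}\le2q\|\theta\|+A\le\frac{s\|\theta\|^2}{256}+\frac{256q^2}{s}+A.$$
Since $s\ge T^{-2}$, we can compute an integer $Z\ge1$, bounded by a polynomial in $q$, $T$ and $A$, such that all solutions satisfy
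$$\|x\|^2+\|z\|^2+\|z'\|^2\le Z^2.$$
Add this redundant, strictly convex constraint to (8).

Put $\Lambda=4Z+A$ and $\eta=\varepsilon/(1+2\Lambda)$. Apply Theorem 8 with accuracy $\eta$ and zero objective. If it certifies infeasibility for every $\alpha$, then "none" is a valid answer.

Otherwise it returns an approximate solution $(\hat x,z,z')$ for some $\alpha$. Divide $\hat x$ by $1+\eta$, and round each coordinate toward zero to a multiple of $\eta/d_X$. The result is an arm $x\in X$ with $\|x-\hat x\|\le2\eta$ and the claimed bit length.

The returned witnesses have norm at most $2Z$, and $\psi$ is 1-Lipschitz in $x$. So $\ell(z,p)$ and $\ell(z',p)$ are $\Lambda$-Lipschitz in $x$ on $\|x\|\le2$. After rounding, each of the last three constraints in (8) is violated by at most $\eta+2\Lambda\eta=\varepsilon$. Since $\varepsilon\le s/2$, the probe $(x,\alpha)$ satisfies (S1). ∎

**Proof of Theorem 1.** Run Algorithm 2 with $\delta=T^{-2}$. In the original reward units, the bound of Theorem 7 is multiplied by at most $3\beta$. The failure event adds at most $\delta C_rT=C_r/T$ to the expected regret. It remains to bound the running time.

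*Preprocessing.* In unit-ball coordinates, write $b(x)=\mathsf B\chi(x)$. By (P) and $\|\chi(x)\|\le\sqrt2$,
$$\|\mathsf B\|_{\rm op}\le\beta\le\sqrt2\,\|\mathsf B\|_{\rm op}.$$
The least power of two $\hat\beta$ with $\hat\beta^2I\succeq2\mathsf B^T\mathsf B$ therefore lies in $[\beta,3\beta]$. It can be found with polynomially many exact semidefiniteness tests, and we normalize the reward by it. To find $x_0$, apply Theorem 8 to minimize $-a$ on the ball, and round as in Lemma 11. Polynomially many bits of accuracy make the loss in $a$ at most one.

*The number of runs.* At most $T$ runs play a round. A run that rejects without playing has no completed blocks, so Lemma 6 applies on every history. It gives $U-\Delta>V^\star\ge a(x_0)-1$. Each such run lowers $U$ by at least $1/T$, and $U$ starts at $a(x_0)+2$ and never increases. Hence there are at most $3T$ such runs. By Lemma 4, SEARCH is called $O(JT)$ times in total.

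*Bit lengths.* Each level differs from $a(x_0)+2$ by a multiple of its resolution of magnitude $O(T)$, so it has polynomial bit length. By Lemma 11, so does every arm, with a bound that does not grow from block to block. Each penalty is its initial term plus at most $J$ rational quadratic forms, each computed from one level, one probe and at most $T$ observations. Thus the penalties also have polynomial bit length, and all updates and stopping tests can be performed exactly in polynomial time. ∎

## B The lower bound

**Proof of Theorem 2.** By scaling, assume $\beta=1$. Let $n=\min\{d_X,\lfloor\sqrt T\rfloor\}$ and $\eta=\frac18\sqrt{n/T}$. For $\sigma\in\{-1,1\}^n$, take the hypothesis whose only nonzero constraint is
$$b^Ty=\eta\sum_{i\le n}\sigma_ix_i.$$
The right side has absolute value at most $\eta\sqrt n\le1/8$, so this hypothesis is in $H$. Let the adversary draw $y\in\{b,-b\}$ with the required mean. Then $TV^\star=T\eta\sqrt n=n\sqrt T/8$.

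Let $P_\sigma$ be the law of the history, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Put
$$Y_i=\sum_tx_{t,i},\qquad A_i(\sigma)=\mathbb E_\sigma\sum_tx_{t,i}^2.$$
Then $\mathbb E_\sigma Y_i^2\le TA_i(\sigma)$ and $\sum_iA_i(\sigma)\le T$.

For two $\pm1$ variables with means $\mu,\mu'\in[-1/2,1/2]$, the KL divergence is at most the chi-squared divergence, which is at most $\frac43(\mu-\mu')^2$. The chain rule gives
$$\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le\tfrac{16}3\eta^2A_i(\sigma).$$

For any two laws $P,P'$, Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give
$$|\mathbb E_PY-\mathbb E_{P'}Y|^2\le2\big(\mathbb E_PY^2+\mathbb E_{P'}Y^2\big)\,\mathrm{KL}(P\|P').$$
Hence
$$|\mathbb E_\sigma Y_i-\mathbb E_{\sigma^i}Y_i|\le4\eta\sqrt T\,\big(A_i(\sigma)+A_i(\sigma^i)\big).$$

Average over uniform $\sigma$ and pair $\sigma$ with $\sigma^i$. The average of $\sigma_i\mathbb E_\sigma Y_i$ is then at most $4\eta\sqrt T$ times the average of $A_i(\sigma)$. The expected total reward $\eta\sum_i\sigma_i\mathbb E_\sigma Y_i$ therefore averages at most $4\eta^2T^{3/2}=n\sqrt T/16$. So for some $\sigma$,
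$$R_T\ge\frac{n\sqrt T}{16}\ge\frac1{32}\min\{T,\ d_X\sqrt T\}.$$
∎
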